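\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for a Trust-Region Framework for Noisy Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diouane, El Hallaoui, Kadri and Lamghari proved an almost sure convergence theorem for the trust-region framework behind their noisy Bayesian optimization solver STREGO. Their proof, like those for related nonsmooth methods, has two probabilistic stages. A Lyapunov argument drives the step size to zero, and a second argument, based on a submartingale or on the Borel--Cantelli lemma, controls the noise at rejected steps. We give a proof with one stage. A telescoping sum and the Cauchy--Schwarz inequality show that the step sizes and the ratios of estimation error to step size are both square summable, and the rest is deterministic. The theorem is obtained in full, and two of its hypotheses turn out to be unnecessary.
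\end{abstract}

\section{Introduction}
\label{sec:intro}
This note concerns the problem
\[
\min_{x\in\Omega} f(x),
\]
where $\Omega\subseteq\mathbb{R}^d$ is closed and convex with nonempty interior, and $f\colon\Omega\to\mathbb{R}$ is locally Lipschitz and satisfies $f\ge f_{\mathrm{low}}>-\infty$. Only noisy estimates of $f$ are available.

TREGO~\cite{trego} adds a trust region and a sufficient-decrease test to Bayesian optimization (BO) with exact function values. Diouane \textit{et~al.}~\cite{strego} extended it to noisy estimates. Their main result~\cite[Theorem~3.2]{strego} says that, almost surely, a subsequence of the iterates converges to a point where the Clarke--Jahn derivative is nonnegative in every associated hypertangent refining direction. The proof follows Chen \textit{et~al.}~\cite{storm}, Paquette and Scheinberg~\cite{ps} and Audet \textit{et~al.}~\cite{stomads}, and passes through eight auxiliary results. Its first stage shows that a Lyapunov function decreases in conditional expectation, so that the step size tends to zero. Its second stage compares the logarithm of the step size with a submartingale and reaches a contradiction.

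The simplest related analysis that we know of is due to Rinaldi \textit{et~al.}~\cite{rvz}, for unconstrained methods under a tail bound on the noise. They keep the Lyapunov stage, and replace the submartingale by a Borel--Cantelli argument showing that the estimation error becomes negligible relative to the step size. Palmieri \textit{et~al.}~\cite{prs} follow this route for direct search with extrapolation. For smooth problems, adaptive-sampling methods~\cite{astro,scd} also reduce convergence to a deterministic argument along each run. They do so by increasing the sampling effort until the probabilities of inaccuracy are summable, which is not assumed here.

Is a second probabilistic stage needed at all? We show that, under the hypotheses of~\cite{strego}, it is not. Write the estimation error as $\Delta_kW_k$, where $\Delta_k$ is the step size. In the $L^2$ norm over runs and iterations together, $W$ is bounded by a multiple of $\Delta$, and sufficient decrease bounds $\Delta$ in terms of $W$. The two bounds combine to make both norms finite, so that $\Delta_k\to0$ and $W_k\to0$ almost surely. That these two limits suffice is the insight of~\cite{rvz}. Our contribution is to obtain them from one short estimate.

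Section~\ref{sec:prelim} describes the framework and its assumptions. Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:comparison} compares it with earlier ones and identifies the borrowed ingredients, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries: the framework and its assumptions}
\label{sec:prelim}

\subsection{The framework}
Fix $x_0\in\Omega$, $\delta_0>0$, $\kappa>0$, $0<r_{\min}<r_{\max}$ and $0<\beta_2\le\beta_1\le\beta_0<1<\gamma$. Iteration $k$ of~\cite[Algorithm~1]{strego} computes an estimate $f_k$ of $f(x_k)$. A candidate \emph{passes} if its own estimate is at most $f_k-\frac{\kappa}{2}\delta_k^2$. The iteration proceeds as follows.
\begin{enumerate}
\item \emph{Global phase.} A candidate in $\Omega$ is tested.
\item \emph{Local phase.} If that candidate does not pass and the set
\[
\overline{\Omega}_k=\{x\in\Omega : r_{\min}\delta_k\le\|x-x_k\|\le r_{\max}\delta_k\}
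\]
is nonempty, a candidate in $\overline{\Omega}_k$ is tested.
\item \emph{Update.} Let $x_k^s\in\Omega$ be the last candidate tested and $f_k^s$ its estimate. If it passes, the iteration is \emph{successful}, $x_{k+1}=x_k^s$ and $\delta_{k+1}=\gamma\delta_k$. Otherwise, it is \emph{unsuccessful}, $x_{k+1}=x_k$ and $\delta_{k+1}=\beta_i\delta_k$ for some $i\in\{0,1,2\}$.
\end{enumerate}
The rules for choosing the candidates and the index $i$ play no role below. We write $\mathcal{U}$ for the set of iterations that have a local phase and $\mathcal{N}$ for the set of unsuccessful iterations, and we put
\[
q_k=\frac{x_k^s-x_k}{\delta_k},\qquad \psi_k=\frac{f(x_k)-f(x_k^s)}{\delta_k}.
\]
Thus $r_{\min}\le\|q_k\|\le r_{\max}$ for $k\in\mathcal{U}$.

\subsection{Assumptions on the estimates}
The random variables whose realizations are $x_k,x_k^s,\delta_k,f_k,f_k^s$ are denoted by $X_k,X_k^s,\Delta_k,F_k,F_k^s$. The $\sigma$-algebra $\mathcal{F}_{k-1}$ records the history before iteration $k$, which determines $X_k$ and $\Delta_k$. The two estimation errors are
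\[
R_k=|F_k-f(X_k)|,\qquad R_k^s=|F_k^s-f(X_k^s)|.
\]

\begin{assumption}\label{ass}
There are constants $p\in(0,1]$, $\varepsilon_f\in(0,\kappa/8]$ and $\varepsilon_v>0$ with the following properties.
\begin{enumerate}
\item[(1)] For all $k$, the event $T_k=\{\max(R_k,R_k^s)\le\varepsilon_f\Delta_k^2\}$ has $\mathbb{P}(T_k\mid\mathcal{F}_{k-1})\ge p$.
\item[(2)] For all $k$, both $\E(R_k^2\mid\mathcal{F}_{k-1})$ and $\E((R_k^s)^2\mid\mathcal{F}_{k-1})$ are at most $\varepsilon_v^2\Delta_k^4$.
\item[(3)] With $\theta=\dfrac{\kappa}{4(\gamma^2-\beta_0^2)}$, the number $\alpha=\theta(1-\beta_0^2)-2\varepsilon_v\sqrt{1-p}$ is positive.
\end{enumerate}
\end{assumption}

This assumption is implied by the hypotheses of~\cite[Theorem~3.2]{strego}. Those hypotheses contain (1) and (2), the further restrictions $p>\frac12$ and $\gamma\beta_2\ge1$, and the existence of $\nu\in(0,1)$ such that
\[
\frac{\nu}{1-\nu}\ge\frac{8}{\kappa}\max\{1-\beta_0^2,\gamma^2-1\},
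\qquad
4\nu\varepsilon_v\sqrt{1-p}\le(1-\nu)(1-\beta_0^2)\,p .
\]
The maximum is at least $(\gamma^2-\beta_0^2)/2$, so the first inequality gives $(1-\nu)/\nu\le\theta$. The second then gives $2\varepsilon_v\sqrt{1-p}\le\theta(1-\beta_0^2)/2$, and (3) follows.

\subsection{Refining directions and generalized derivatives}
We use the following notions from~\cite{mads}, in the form adopted in~\cite{strego}.

\begin{definition}
Let $\mathcal{K}\subseteq\mathcal{U}$ be infinite. If $\delta_k\to0$ and $x_k\to x_*\in\Omega$ along $\mathcal{K}$, then $\{x_k\}_{k\in\mathcal{K}}$ is a \emph{refining subsequence} with \emph{refined point} $x_*$. Its \emph{refining directions} are the accumulation points of $\{q_k\}_{k\in\mathcal{K}}$.
\end{definition}

\begin{definition}
For $x\in\Omega$, the \emph{hypertangent cone} $T^H_\Omega(x)$ consists of the vectors $q$ such that $y+tu\in\Omega$ for all $(y,u,t)\in\Omega\times\mathbb{R}^d\times(0,\infty)$ close enough to $(x,q,0)$. For such $q$, the \emph{Clarke--Jahn derivative} is
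\[
f^\circ(x;q)=\limsup_{\substack{y\to x,\ y\in\Omega\\ t\downarrow0,\ y+tq\in\Omega}}\frac{f(y+tq)-f(y)}{t}.
\]
\end{definition}

\section{Convergence analysis}
\label{sec:analysis}
All the probability is in the next lemma, which concerns the step size and the ratio
\[
W_k=\frac{R_k+R_k^s}{\Delta_k}.
\]

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, one has $\E\sum_{k\ge0}(\Delta_k^2+W_k^2)<\infty$. In particular, $\Delta_k\to0$ and $W_k\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $I_k$ be the indicator of the complement of $T_k$. Every iteration of every run satisfies
\begin{equation}\label{eq:step}
\theta\,(\Delta_{k+1}^2-\beta_0^2\Delta_k^2)\le f(X_k)-f(X_{k+1})+I_k\Delta_kW_k .
\end{equation}
Indeed, on an unsuccessful iteration the left side is nonpositive and the right side is nonnegative. On a successful one the left side equals $\frac{\kappa}{4}\Delta_k^2$, and $f(X_k)-f(X_{k+1})\ge\frac{\kappa}{2}\Delta_k^2-\Delta_kW_k$. The right side is then at least
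\[
\tfrac{\kappa}{2}\Delta_k^2-(1-I_k)\Delta_kW_k\ \ge\ \left(\tfrac{\kappa}{2}-2\varepsilon_f\right)\Delta_k^2\ \ge\ \tfrac{\kappa}{4}\Delta_k^2 .
\]
Summing~\eqref{eq:step} and setting $C=f(x_0)-f_{\mathrm{low}}+\theta\delta_0^2$, we get
\begin{equation}\label{eq:sum}
\theta(1-\beta_0^2)\sum_{k=0}^n\Delta_k^2\le C+\sum_{k=0}^n (I_k\Delta_k)\,W_k .
\end{equation}

For a random sequence $Y$, let $\|Y\|_n=\bigl(\E\sum_{k=0}^nY_k^2\bigr)^{1/2}$. Since $\Delta_k$ is $\mathcal{F}_{k-1}$-measurable, parts (1) and (2) of Assumption~\ref{ass} give
\begin{equation}\label{eq:norms}
\|I\Delta\|_n\le\sqrt{1-p}\,\|\Delta\|_n,\qquad \|W\|_n\le2\varepsilon_v\|\Delta\|_n .
\end{equation}
Taking expectations in~\eqref{eq:sum} and using the Cauchy--Schwarz inequality,
\[
\theta(1-\beta_0^2)\,\|\Delta\|_n^2\le C+\|I\Delta\|_n\|W\|_n\le C+2\varepsilon_v\sqrt{1-p}\,\|\Delta\|_n^2 .
\]
Here $\|\Delta\|_n$ is finite because $\Delta_k\le\gamma^k\delta_0$. Hence $\|\Delta\|_n^2\le C/\alpha$ and $\|W\|_n^2\le4\varepsilon_v^2C/\alpha$ for all $n$. By monotone convergence, $\sum_k(\Delta_k^2+W_k^2)$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.\footnote{If $x_0$ is random, read every expectation in the lemma and its proof as conditional on the initial data $\mathcal{F}_{-1}$. The almost sure conclusion is unchanged.}
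\end{proof}

We can now prove the main theorem. Part (i), together with part (ii) applied to the subsequence that it provides, gives~\cite[Theorem~3.2]{strego}.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds and that $\{X_k\}$ is almost surely bounded. Then almost every run has the following properties.
\begin{enumerate}
\item[(i)] There is a refining subsequence $\{x_k\}_{k\in\mathcal{K}}$, with $\mathcal{K}\subseteq\mathcal{U}\cap\mathcal{N}$, such that $\lim_{k\in\mathcal{K}}\psi_k$ exists and is nonpositive.
\item[(ii)] Let $\{x_k\}_{k\in\mathcal{K}}$ be any refining subsequence with $\mathcal{K}\subseteq\mathcal{U}\cap\mathcal{N}$, and let $x_*\in\Omega$ be its refined point. It has refining directions, and each of them satisfies $r_{\min}\le\|q\|\le r_{\max}$. If such a direction $q$ lies in $T^H_\Omega(x_*)$, then
\[
f^\circ(x_*;q)\ge0 .
\]
\end{enumerate}
\end{theorem}

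\begin{proof}
Fix a run in which $\{x_k\}$ is bounded, $\delta_k\to0$ and $w_k\to0$, where $w_k$ is the realization of $W_k$. By Lemma~\ref{lem}, almost every run is of this kind. The set $\mathcal{N}$ is infinite, since successful iterations increase $\delta_k$. For $k\in\mathcal{N}$ we have $f_k-f_k^s<\frac{\kappa}{2}\delta_k^2$, so $\psi_k\le\frac{\kappa}{2}\delta_k+w_k$. Therefore
\begin{equation}\label{eq:limsup}
\limsup_{k\in\mathcal{N}}\psi_k\le0 .
\end{equation}

(i) Fix two distinct points $u,v\in\Omega$. For each $k$, one of them is at distance at least $\|u-v\|/2$ from $x_k$. For large $k$, the segment joining it to $x_k$ thus contains a point at distance $r_{\min}\delta_k$ from $x_k$, and this point lies in $\overline{\Omega}_k$ by convexity. Hence all large $k\in\mathcal{N}$ belong to $\mathcal{U}$. As $\{x_k\}$ is bounded and $\Omega$ is closed, $x_k$ converges to some $x_*\in\Omega$ along an infinite set $\mathcal{K}\subseteq\mathcal{U}\cap\mathcal{N}$. If $\lambda$ is a Lipschitz constant of $f$ near $x_*$, then $|\psi_k|\le\lambda r_{\max}$ for large $k\in\mathcal{K}$. After a further extraction $\psi_k$ converges, and its limit is nonpositive by~\eqref{eq:limsup}.

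(ii) For $k\in\mathcal{K}$, the vector $q_k$ lies in the compact set $\{q: r_{\min}\le\|q\|\le r_{\max}\}$, so refining directions exist and lie in that set. Suppose that $q_k\to q\in T^H_\Omega(x_*)$ along $\mathcal{K}'\subseteq\mathcal{K}$, and let $\lambda$ be a Lipschitz constant of $f$ near $x_*$. For large $k\in\mathcal{K}'$, hypertangency gives $x_k+\delta_kq\in\Omega$. This point and $x_k^s=x_k+\delta_kq_k$ both tend to $x_*$, so by~\eqref{eq:limsup},
\[
f^\circ(x_*;q)\ge\limsup_{k\in\mathcal{K}'}\frac{f(x_k+\delta_kq)-f(x_k)}{\delta_k}
\ge\limsup_{k\in\mathcal{K}'}\bigl(-\psi_k-\lambda\|q-q_k\|\bigr)\ge0 .\qedhere
\]
\end{proof}

\section{Comparison with earlier proofs}
\label{sec:comparison}

\paragraph{The original proof.}
Lemma~\ref{lem} replaces Lemmas~3.1--3.5, Theorem~3.1 and Corollary~3.1 of~\cite{strego}. We sum along a run before taking expectations, so there is no conditional drift inequality to prove and no need to check that $f(X_k)$ is integrable. The dichotomy theorem for submartingales with bounded increments and the comparison with $\log_\gamma\Delta_k$ are not used. Neither are the hypotheses $p>\frac12$ and $\gamma\beta_2\ge1$, which that comparison requires. The conclusion also holds for every refining subsequence of unsuccessful iterations, whereas~\cite{strego} obtains it for one selected subsequence.

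\paragraph{The tail-bound proofs.}
The theorems of~\cite{rvz,prs} do not contain Theorem~\ref{thm}. They treat unconstrained problems, with directions drawn before the estimates, and they need the noise constant to be small relative to the sufficient-decrease constant. Here the trial point depends on the outcome of the global test, and $\varepsilon_v$ may be arbitrarily large if $p$ is close to $1$.

The second stage of~\cite{rvz} can, however, be attached to the first stage of~\cite{strego}, and this is the shortest proof that we can assemble from the literature. Once the Lyapunov analysis is complete, it derives a tail bound from the variance condition~\cite[Proposition~2.10]{rvz} and extends that bound to random thresholds~\cite[Lemma~2.3]{rvz}. It then applies the Borel--Cantelli lemma at the threshold $\Delta_k/m$ and intersects over $m\in\mathbb{N}$~\cite[Lemma~3.2]{rvz}. This combination would also give the strengthenings noted above, but our proof needs none of its four additional steps. The bound on $\|W\|_n$ in~\eqref{eq:norms}, which we already use to control the step sizes, itself gives $W_k\to0$. The shortcut relies on the second moments assumed in~\cite{strego}, and we make no claim about the weaker tail conditions of~\cite{rvz,prs}.

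\paragraph{Borrowed ingredients.}
Inequality~\eqref{eq:step} is a pathwise form of the usual balance between $f(X_k)$ and $\Delta_k^2$~\cite{storm,stomads}, with a weight of the kind chosen in~\cite[Theorem~3.1]{rvz}. Using the Cauchy--Schwarz inequality on the event of inaccuracy comes from~\cite{ps}. The convexity argument for $\overline{\Omega}_k\ne\emptyset$ is that of~\cite[Proposition~3.1]{strego}, and the final passage to $f^\circ$ is the standard one of~\cite{mads}, also used in~\cite{strego}. The simplification lies entirely in the probabilistic part.

\section{Conclusion}
\label{sec:conclusion}
The convergence theorem for the STREGO framework follows from one probabilistic estimate, $\E\sum_k(\Delta_k^2+W_k^2)<\infty$, whose proof needs only a telescoping sum, the Cauchy--Schwarz inequality and monotone convergence. The estimate uses nothing about how candidates are generated. It therefore applies to any method with the same acceptance test and step-size update whose estimates satisfy Assumption~\ref{ass}.

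\end{document}
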